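# A Pigeonhole Argument gives the Logarithmic Regret Bound for Optimistic Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simple, self-contained proof of the theorem of Tewari and Bartlett that Optimistic Linear Programming (OLP) has regret at most $(C(P)+o(1))\log T$ in every irreducible Markov decision process (MDP). The algorithm, the assumption and the constant are unchanged. The difficult step is to show that the well-sampled actions contain an optimal policy. The known proof inherits this step from Burnetas and Katehakis, who follow the algorithm through successive policy improvements. We replace their induction by the pigeonhole principle: in some long stretch of time only heavily sampled actions are played, and the choices made there verify the optimality equations directly. The proof also shows that the forced steps of OLP can be deleted without changing the bound.

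## 1 Introduction

An agent controlling an unknown MDP must estimate the transition probabilities while it collects rewards. Its *regret* at time $T$ is the expected reward it loses relative to an agent that knows the model. For irreducible MDPs, Burnetas and Katehakis [2] found the optimal logarithmic growth rate of the regret, together with an index policy that attains it. Tewari and Bartlett [1] replaced the KL-divergence in that policy by the $L_1$ distance. Their algorithm, OLP, needs no knowledge of the supports of the transition distributions. Their main theorem bounds its regret asymptotically by $C(P)\log T$ for an explicit constant $C(P)$.

OLP computes its indices from a bias vector that is estimated using only the well-sampled actions. The analysis must therefore show that discarding the other actions does no harm. This is Proposition 7 of [1]. Its proof is omitted there, with references to Proposition 5 of [2] and to Tewari's thesis [3]. The argument of [2] imitates policy iteration. Time is cut into intervals, and a rule that forces certain actions keeps the gain of the restricted problem from falling. One then shows that the gain rises in each interval until it is optimal. Ok, Proutiere and Tranos [4] keep this scheme and call the forcing rule "monotonization". Other sharp bounds [5, 6] concern different algorithms, and we know of no other route to the theorem of [1].

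Our argument is as follows. Up to time $t$, only $O(\log^2 t)$ steps play an action having fewer than about $\log^2 t$ samples. So $[t/2,t]$ contains a window of length about $\sqrt t$ that has no such step and in which the well-sampled set does not change. With high probability this window visits every state. At each visit, an accurately known action beats the optimistic index of every competitor. The bias of the restricted problem therefore satisfies the *unrestricted* optimality equations, so the actions played are optimal. They already have enough samples to count as well sampled at time $t$.

This removes the monotonicity of the gain, the strict improvement step and the induction. The gains of different policies are never tracked. In addition, one good event replaces the three separately estimated counts of [1], and on that event the reasoning is deterministic. We quote only two facts: the optimality equations have a solution, and Hoeffding's bound on the binomial moment generating function. Since nothing has to be monotone, the proof also covers the pure index version of OLP, which Cowan, Katehakis and Pirutinsky [7] study experimentally.

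The supporting ingredients are known, and we reprove them for completeness. The regret identity is from [2], as is the use of continuity of the bias and of frequent visits to all states. The $L_1$ tail bound follows Weissman et al. [8]. Adding a fixed slack to the confidence radius is taken from the proof of Proposition 6 in [1]. The final count is the usual one for upper confidence bounds [1, 9]. Counting plays of poorly sampled actions is familiar from R-MAX [10]. Our contribution is the use of a single window to certify optimality (Proposition 7 below).

## 2 Preliminaries

The MDP has a finite state set $S$ and finite nonempty action sets $A(i)$. The rewards $r(i,a)$ are known. The transition distributions $p_i(a)=(p_{i,j}(a))_{j\in S}$, collectively denoted by $P$, are unknown. We write $n=\sum_i|A(i)|$ for the number of state-action pairs and $\Delta^+$ for the probability simplex on $S$.

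The state and action at time $t\ge0$ are $s_t$ and $a_t$. Let $N_t(i)$ count the times $u\le t$ with $s_u=i$. Let $N_t(i,a)$ count the times $u<t$ with $(s_u,a_u)=(i,a)$, and let $N_t(i,a,j)$ count those among them with $s_{u+1}=j$.

**Assumption 1.** *Every deterministic stationary policy induces an irreducible Markov chain on $S$.*

For a policy $\pi$, possibly randomized and history dependent, and a starting state $i_0$, the value and the regret are

$$V_T^\pi(i_0,P)=\mathbb E^\pi\Big[\sum_{t=0}^{T-1}r(s_t,a_t)\Big],\qquad R_T^\pi(i_0,P)=\sup_{\pi'}V_T^{\pi'}(i_0,P)-V_T^\pi(i_0,P).$$

### 2.1 Optimality equations

A *restriction* $\mathcal D$ is a choice of nonempty sets $D(i)\subseteq A(i)$, which we also regard as a set of pairs. Put $\mathcal L(i,a,q,h)=r(i,a)+\langle q,h\rangle$. Under Assumption 1, the equations

$$\lambda+h(i)=\max_{a\in D(i)}\mathcal L(i,a,p_i(a),h),\qquad i\in S, \tag{1}$$

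have a solution $(\lambda,h)$ [11, Section 8.4]. Adding a constant to $h$ affects neither the algorithm nor the constant $C(P)$ below, so we always normalize $\min_i h(i)=0$. The following standard facts are proved in the appendix.

**Proposition 2.** *(a) The normalized solution of (1) is unique. We denote its bias vector by $h(P,\mathcal D)$.*

*(b) For each $\epsilon>0$ there is a $\delta>0$ such that the following holds for every $\mathcal D$. If $\tilde P$ satisfies Assumption 1 and $\|\tilde p_i(a)-p_i(a)\|_1\le\delta$ for all $(i,a)\in\mathcal D$, then $\|h(\tilde P,\mathcal D)-h(P,\mathcal D)\|_\infty\le\epsilon$.*

For every pair $(i,a)$, whether or not it lies in $\mathcal D$, put

$$Q_{\mathcal D}(i,a)=\mathcal L(i,a,p_i(a),h(P,\mathcal D)).$$

Let $H=\max_{\mathcal D}\|h(P,\mathcal D)\|_\infty$, and let $(\lambda^*,h^*)$ be the solution of (1) when all actions are allowed. The *gap* of a pair is

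$$\phi^*(i,a)=\lambda^*+h^*(i)-\mathcal L(i,a,p_i(a),h^*)\ \ge\ 0. \tag{2}$$

The action $a$ is *optimal* at $i$ if its gap is zero, and *suboptimal* otherwise.

### 2.2 Critical pairs

We recall the constant of [1]. For a suboptimal pair $(i,a)$ and $\epsilon>0$, let

$$\mathrm{MakeOpt}(i,a;\epsilon)=\{q\in\Delta^+:\mathcal L(i,a,q,h^*)\ge\lambda^*+h^*(i)-\epsilon\},$$

$$J_{i,a}(\epsilon)=\inf\{\|q-p_i(a)\|_1^2: q\in\mathrm{MakeOpt}(i,a;\epsilon)\},$$

with $\inf\emptyset=\infty$. As $\epsilon\downarrow0$, $J_{i,a}(\epsilon)$ increases to a limit $K(i,a)$. This limit is positive, because every $q\in\mathrm{MakeOpt}(i,a;\epsilon)$ satisfies $H\|q-p_i(a)\|_1\ge\phi^*(i,a)-\epsilon$.

The pair is *critical* if $\mathrm{MakeOpt}(i,a;\epsilon)$ is nonempty for every $\epsilon>0$. Otherwise $K(i,a)=\infty$. Hence

$$C(P):=\sum_{(i,a)\text{ critical}}\frac{2\phi^*(i,a)}{K(i,a)}=\sum_{(i,a)\text{ suboptimal}}\frac{2\phi^*(i,a)}{K(i,a)}. \tag{3}$$

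### 2.3 Hitting times

Under Assumption 1, no policy can avoid a state for long. This too is proved in the appendix.

**Proposition 3.** *There is an $\alpha>0$ such that, for every policy and all $u\ge0$ and $\ell\ge1$, the probability that some state is missing from $s_u,\dots,s_{u+\ell-1}$ is at most $|S|\exp(-\alpha\lfloor\ell/|S|\rfloor)$.*

## 3 The optimistic LP algorithm and its regret bound

Algorithm 1 restates OLP.¹

---

**Algorithm 1** Optimistic Linear Programming [1]

At each time $t=0,1,2,\dots$:

1. Form the estimate $\hat P^t$ given by $\hat p^t_{i,j}(a)=\dfrac{1+N_t(i,a,j)}{|S|+N_t(i,a)}$.
2. Form the restriction $\mathcal D_t$ given by $D_t(i)=\{a\in A(i):N_t(i,a)\ge\log^2N_t(i)\}$.
3. Compute $\hat h_t=h(\hat P^t,\mathcal D_t)$. Let $O_t$ be the set of maximizers of $\mathcal L(s_t,a,\hat p^t_{s_t}(a),\hat h_t)$ over $a\in D_t(s_t)$.
4. For each $a\in A(s_t)$, compute the index $U_t(s_t,a)=\max_{q\in B_t(s_t,a)}\mathcal L(s_t,a,q,\hat h_t)$, where
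$$B_t(i,a)=\Big\{q\in\Delta^+:\|q-\hat p^t_i(a)\|_1\le\sqrt{2\log t/N_t(i,a)}\Big\}.$$
5. If every $a\in O_t$ has $N_t(s_t,a)<\log^2(N_t(s_t)+1)$, play any action in $O_t$. We call such a step *forced*. Otherwise play any action of largest index.

---

We take $B_t(i,a)=\Delta^+$ when $N_t(i,a)=0$. If $i$ is unvisited, or if line 2 gives an empty set, we use the default $D_t(i)=A(i)$. All entries of $\hat P^t$ are positive, so it satisfies Assumption 1 and $\hat h_t$ is well defined.

**Theorem 4.** *Suppose that $P$ satisfies Assumption 1, and let $\beta$ be the policy of Algorithm 1 with any tie-breaking rule. For every starting state $i_0$,*

$$\limsup_{T\to\infty}\frac{R_T^\beta(i_0,P)}{\log T}\le C(P).$$

*The same bound holds for the pure index policy, which always plays an action of largest index.*

*Proof.* Evaluate (2) at $(s_t,a_t)$, take expectations and sum over $t<T$. The bias terms telescope, so every policy $\pi$ satisfies

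$$V_T^\pi=T\lambda^*+h^*(i_0)-\mathbb E^\pi[h^*(s_T)]-\sum_{i,a}\phi^*(i,a)\,\mathbb E^\pi[N_T(i,a)].$$

It follows that $R_T^\beta\le H+\sum_{i,a}\phi^*(i,a)\,\mathbb E^\beta[N_T(i,a)]$. Fix a suboptimal pair $(i,a)$ and a number $0<d<\sqrt{K(i,a)}$. By (3), it suffices to prove that

$$\mathbb E^\beta[N_T(i,a)]\le\frac{2\log T}{d^2}+O(1), \tag{4}$$

since we may then let $d\uparrow\sqrt{K(i,a)}$.

*Constants.* Choose $\epsilon>0$ so small that $J_{i,a}(\epsilon)>(d+\epsilon)^2$ and that any two distinct values among the finitely many numbers $Q_{\mathcal D}(j,b)$ differ by more than $2\epsilon$. Then choose $\eta>0$ so small that $4\eta H\le\epsilon$ and that, in Proposition 2(b), errors of at most $2\eta$ move the bias by at most $\epsilon/4$.

*The good event.* We may generate the process by drawing, independently for each pair, an infinite i.i.d. sequence of next states. The $m$-th play of the pair uses the $m$-th entry. Let $e_m$ be the largest $L_1$ error, over all pairs, of the estimate in line 1 formed from the first $m$ entries. For $t\ge2$, let $G_t$ be the event that

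$$e_m\le\eta+\sqrt{2\log(t/2)/m}\quad\text{for all }m\ge1, \tag{5}$$

and that

$$\text{every state is visited in each window of }\lceil\sqrt t\,\rceil\text{ consecutive times in }[0,t]. \tag{6}$$

*The count.* We use Propositions 5–7, stated below. Let $t_0\ge2$ be large enough for Propositions 6 and 7. Suppose that $t_0\le t<T$, that $G_t$ holds, and that $(s_t,a_t)=(i,a)$.

By Proposition 7, $(\lambda^*,h^*)$ solves (1) for $\mathcal D_t$, so $h(P,\mathcal D_t)=h^*$. Apply Proposition 6 with $u=t$ and with $b$ an optimal action in $D_t(i)$. It gives a point $q\in B_t(i,a)\cap\mathrm{MakeOpt}(i,a;\epsilon)$. If $m=N_t(i,a)$ is positive, then

$$d+\epsilon<\|q-p_i(a)\|_1\le\sqrt{2\log T/m}+e_m .$$

Thus $m<2\log T/d^2$ or $e_m>\epsilon$. Each value of $m$, including $0$, occurs at no more than one play of $(i,a)$. Therefore

$$N_T(i,a)\le t_0+1+\frac{2\log T}{d^2}+\sum_{m\ge1}\mathbf 1[e_m>\epsilon]+\sum_{t\ge2}\mathbf 1[G_t\text{ fails}].$$

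Both sums have finite expectation by Proposition 5. This proves (4). $\square$

In the three propositions, $\epsilon$, $\eta$ and $G_t$ are as above. "Large $t$" means that $t$ exceeds a nonrandom threshold depending only on the MDP and on $\eta$.

**Proposition 5.** *The series $\sum_m\mathbb P[e_m>\epsilon]$ and $\sum_t\mathbb P[G_t\text{ fails}]$ converge.*

**Proposition 6.** *Let $t$ be large, suppose that $G_t$ holds, and let $u\in[t/2,t]$. Write $(i,a)=(s_u,a_u)$ and $\mathcal D=\mathcal D_u$. There is a $q\in B_u(i,a)$ such that*

$$\mathcal L(i,a,q,h(P,\mathcal D))\ge Q_{\mathcal D}(i,b)-\epsilon$$

*for all $b\in D(i)$, and for all $b\in A(i)$ if step $u$ is not forced. Moreover, if $a\in D(i)$, then $\|q-p_i(a)\|_1\le3\eta$.*

**Proposition 7.** *Let $t$ be large and suppose that $G_t$ holds. Then $D_t(i)$ contains an optimal action for every state $i$.*

## 4 Proofs of auxiliary propositions

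Proposition 5 is a union bound. The proofs of Propositions 6 and 7 are deterministic.

*Proof of Proposition 5.* Fix a pair with true distribution $p$, and let $\hat p$ be its estimate from $m$ samples. For $W\subseteq S$, let $X_W$ count the samples that fall in $W$. We have

$$\|\hat p-p\|_1=2\max_W\,(\hat p(W)-p(W)),\qquad \hat p(W)\le\frac{X_W+|S|}{m}.$$

So an error larger than $x>0$ requires $X_W-mp(W)>mx/2-|S|$ for some $W$. Hoeffding's bound [12] states that $\mathbb E\,e^{\theta(X_W-mp(W))}\le e^{m\theta^2/8}$ for all real $\theta$. By Markov's inequality with $\theta=2x$, each $W$ contributes probability at most $e^{2x|S|-mx^2/2}$. Errors never exceed $2$, so only $x\le2$ matters, and

$$\mathbb P[e_m>x]\le C_1e^{-mx^2/2},\qquad C_1=n2^{|S|}e^{4|S|}.$$

Hence the first series converges. Expanding the square and using $m\ge1$ in the cross term, we see that (5) fails with probability at most

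$$\frac{2C_1}{t}\,e^{-\eta\sqrt{2\log(t/2)}}\sum_{m\ge1}e^{-m\eta^2/2}=O\Big(\frac1{t\log^2t}\Big).$$

By Proposition 3, (6) fails with probability at most $(t+1)|S|\exp(-\alpha\lfloor\sqrt t/|S|\rfloor)$. Both bounds are summable in $t$. $\square$

*Proof of Proposition 6.* For large $t$, (6) gives $N_u(j)\ge t^{1/3}$ for every state $j$. The most played action at $j$ then has at least $(N_u(j)-1)/|A(j)|\ge\log^2N_u(j)$ samples. So the default for line 2 is never used on $[t/2,t]$. Every pair in $\mathcal D$ thus has at least $\frac19\log^2t$ samples, and its ball has radius at most $\sqrt{18/\log t}\le\eta$.

Since $u\ge t/2$, (5) shows that the error of each sampled pair at time $u$ is at most $\eta$ plus the radius of its ball. Writing $h=h(P,\mathcal D)$, we draw two conclusions.

- Each pair in $\mathcal D$ has error at most $2\eta$. Hence $\|\hat h_u-h\|_\infty\le\epsilon/4$. Also, the whole ball of such a pair lies within $3\eta$ of the true distribution, which gives the last claim of the proposition.
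- Every ball $B_u(i,b)$ contains a point within $\eta$ of $p_i(b)$. To find one, move from the center straight towards $p_i(b)$, stopping on arrival or when the radius is used up. For an unsampled pair, take $p_i(b)$ itself.

If step $u$ is forced, let $q=\hat p^u_i(a)$, and for $b\in D(i)$ let $q_b=\hat p^u_i(b)$. Otherwise, let $q$ attain the index $U_u(i,a)$, and for $b\in A(i)$ let $q_b$ be the point just found. In both cases $\|q_b-p_i(b)\|_1\le2\eta$, and the rule that selected $a$ gives

$$\mathcal L(i,a,q,\hat h_u)\ge\mathcal L(i,b,q_b,\hat h_u).$$

Replacing $\hat h_u$ by $h$ changes each side by at most $\epsilon/4$. Replacing $q_b$ by $p_i(b)$ then changes the right side by at most $2\eta H\le\epsilon/2$. $\square$

*Proof of Proposition 7.* Put $M=\lceil\log^2(t+2)\rceil$ and $\ell=\lceil\sqrt t\,\rceil$. Call a time $u\le t$ *settled* if $N_u(s_u,a_u)\ge M$. No state count exceeds $t+1$ up to time $t$. So at a settled time $u$ the step is not forced, and the pair $(s_u,a_u)$ belongs to both $\mathcal D_u$ and $\mathcal D_t$.

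*Finding the window.* Each pair accounts for at most $M$ unsettled times, so there are at most $nM$ in all. For large $t$, the interval $[t/2,t]$ therefore contains a run of

$$\frac{t/2-nM}{nM+1}\ \ge\ n\ell$$

or more consecutive settled times. Along this run $\mathcal D_u$ can only shrink, because the thresholds in line 2 never fall and the only pair whose count rises at step $u$ is already in $\mathcal D_u$. So $\mathcal D_u$ changes fewer than $n$ times along the run. Among $n$ disjoint windows of length $\ell$ in the run, there is thus one on which $\mathcal D_u$ equals a fixed restriction $\mathcal D$.

*Using the window.* By (6), each state $i$ is visited in this window. Let $\mu(i)$ be the action played at one such visit. That time is settled, so the step is not forced and $\mu(i)\in D(i)\cap D_t(i)$. Proposition 6 gives

$$Q_{\mathcal D}(i,\mu(i))\ \ge\ Q_{\mathcal D}(i,b)-\epsilon-3\eta H\ \ge\ Q_{\mathcal D}(i,b)-2\epsilon\qquad\text{for all }b\in A(i).$$

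Distinct values of $Q_{\mathcal D}$ differ by more than $2\epsilon$, so $\mu(i)$ maximizes $Q_{\mathcal D}(i,\cdot)$ over all of $A(i)$. Since $\mu(i)\in D(i)$, the maxima over $D(i)$ and over $A(i)$ agree at every state. The solution of (1) for $\mathcal D$ therefore solves the unrestricted equations, and Proposition 2(a) gives $h(P,\mathcal D)=h^*$. Hence $\mu(i)$ is optimal at $i$, and it lies in $D_t(i)$. $\square$

## Appendix

*Proof of Proposition 2.* (a) Let $(\lambda,h)$ and $(\lambda',h')$ be normalized solutions with $\lambda\ge\lambda'$. Let the policy $\mu$ attain the maxima in (1) for $h$, and let $P^\mu$ be its transition matrix. Subtracting the two systems shows that $v=h-h'$ satisfies, in every coordinate,

$$v\le v+(\lambda-\lambda')\le P^\mu v.$$

So the set of states where $v$ is largest is closed under $P^\mu$. By irreducibility it is all of $S$. The normalization now gives $h=h'$, and hence $\lambda=\lambda'$.

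(b) There are finitely many restrictions, so it is enough to fix $\mathcal D$, take a sequence $P^k$ converging to $P$ on $\mathcal D$, and show that its normalized solutions $(\lambda_k,h_k)$ satisfy $h_k\to h(P,\mathcal D)$.

Let $\bar r=\max_{i,a}|r(i,a)|$. Evaluating (1) at a maximizer and at a minimizer of $h_k$ gives $|\lambda_k|\le\bar r$. Since $h_k\ge0$, (1) also gives

$$p^k_{i,j}(a)\,h_k(j)\le h_k(i)+2\bar r\qquad\text{for }(i,a)\in\mathcal D,\ j\in S.$$

By Assumption 1, every state can be reached from a zero of $h_k$ by fewer than $|S|$ transitions that use pairs in $\mathcal D$ and have positive probability under $P$. For large $k$, the probabilities of all such transitions under $P^k$ are bounded away from zero. Applying the last inequality along these paths shows that the sequence $h_k$ is bounded. Every limit point of $(\lambda_k,h_k)$ is a normalized solution of (1) for $P$, so (a) completes the proof. $\square$

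*Proof of Proposition 3.* Let $W$ be a nonempty proper subset of $S$. There is a state outside $W$ at which *every* action enters $W$ with positive probability. Otherwise we could choose, at each state outside $W$, an action that stays outside $W$, contrary to Assumption 1.

Fix a state $j$. Starting from $W=\{j\}$ and adding one such state at a time, we list $S$ so that $j$ comes first and every action at any other state moves to an earlier state with probability at least $p_{\min}$. Here $p_{\min}$ is the smallest positive entry of $P$. Consequently, given any history up to time $v$, the state $j$ occurs among $s_v,\dots,s_{v+|S|-1}$ with probability at least $\alpha:=p_{\min}^{|S|}$. Apply this to $\lfloor\ell/|S|\rfloor$ successive blocks, use $1-\alpha\le e^{-\alpha}$, and sum over $j$. $\square$

## Footnotes

¹ We correct two slips of notation in [1]. The denominator of the estimate is printed there with $|A(i)|$ in place of $|S|$. The latter is needed for the estimate to be a probability distribution, and it is the form used in [7]. Also, the optimal actions of a restricted problem are taken to be the maximizers in its own optimality equations, as the text of [1] intends.
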